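# A strong curvature bound for separable and for unconstrained convex polynomial programs and its relationship with doubly logarithmic iteration-complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We define an affine-invariant curvature of the level sets of a convex polynomial program of degree $d$ in $n$ variables and bound its integral over all levels in two cases. For a separable objective over a bounded polyhedron $\{Ax=b,\ x\ge0\}$, the bound is $\mathrm{poly}(n,d)\log(\bar\chi^*_A+n)$, where $\bar\chi_A^*$ is the scale-invariant condition number of $A$. For an arbitrary convex polynomial with bounded level sets and no constraints, it is $2^{O(d)}n^2\log n$. Neither bound depends on $b$ or on the coefficients of the objective.

We then give a predictor-corrector algorithm that takes long steps where the curvature is small. In the separable case, from a well-centered feasible point, it reaches relative accuracy $\varepsilon$ in $\mathrm{poly}(n,d)(\log(\bar\chi_A^*+n)+\ell)\,\ell$ unit-cost arithmetic operations, where $\ell=\log\log(1/\varepsilon)$. In the unconstrained case, given a ball containing a minimizer, it needs $n^{O(d)}\ell^2$ operations, with $\varepsilon$ measured against the size of the coefficients on that ball. In both cases the number of iterations is linear in $\ell$.

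## 1 Introduction

This paper has two aims: i) to carry the strong bound of Monteiro and Tsuchiya [16] on the curvature integral from linear programming (LP) to convex polynomial objectives of any degree; and ii) to use the resulting geometry in an algorithm whose cost is polynomial in both the dimension and $\log\log(1/\varepsilon)$. We do this for the separable problem

$$\text{minimize } f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to } Ax=b,\ x\ge0, \tag{S}$$

with a bounded feasible set, and for the unconstrained problem

$$\text{minimize } f(x),\quad x\in\mathbb R^n. \tag{U}$$

In both, $f$ is a convex polynomial of degree at most $d$. In (U) it need not be separable, and our bounds are polynomial for each fixed $d$.

For LP, Tardos [22] and Vavasis and Ye [23] showed that the number of arithmetic operations can be bounded in terms of $A$ alone. Monteiro and Tsuchiya [15] proved that the Mizuno–Todd–Ye algorithm reduces the duality gap by a factor $\varepsilon$ in $O(n^{3.5}\log(\bar\chi^*_A+n)+n^2\log\log(1/\varepsilon))$ iterations. In [16] they gave a geometric counterpart. The central path has only $O(n^2)$ short curved parts, and the curvature integral of Sonnevend, Stoer and Zhao [21] is $O(n^{3.5}\log(\bar\chi^*_A+n))$. They asked whether such results hold for other classes of convex programs. Sharper iteration bounds for LP have since appeared in [1,6], and the integral was extended to symmetric cones in [14].

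For nonlinear objectives, operation counts independent of the numerical data are known in the quadratic case. Granot and Skorin-Kapov [9] treated strictly convex quadratics, with a dependence on the Hessian. Végh [24] treated separable quadratic network flows. Cui, Li and Miao [5] recently extended Tardos's theorem to (S) with $d=2$.

For $d\ge3$ the solution is generally irrational. The polynomial algorithms of Hochbaum and Shanthikumar [12] and Chubanov [4] for separable problems, and the ellipsoid method [10], have bounds that grow at least linearly in $\log(1/\varepsilon)$. Renegar's algebraic methods [18] depend on the accuracy only through $\log\log(1/\varepsilon)$, but are exponential in $n$. A dependence of that order is already necessary for approximating zeros of univariate polynomials [17]; see also [11]. Newton's method achieves it only near a nondegenerate solution, in a neighborhood that depends on the data. To our knowledge, no algorithm polynomial in both $n$ and $\log\log(1/\varepsilon)$ was known for (U) with $d=4$, or for (S) with $d=3$ and a $0,\pm1$ matrix.

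We regard the problem as straight at a given level when the flow of an affine vector field carries its level sets into one another. Our main geometric result is that, for (S) and (U), this holds with an error that decays exponentially in the logarithmic distance from a few critical levels. The field can be found by linear least squares, and following its flow gives a long predictor step.

Several ingredients come from earlier work. The near-decomposition of a weighted projection into layers underlies [16,23]. Coordinate maxima over level sets were used for LP in [1] and estimated by circuits in [7]. The comparison of level sets with Taylor coefficients goes back to Bruna, Nagel and Wainger [3]. Schulz [20] showed that a convex function of finite type is asymptotically quasi-homogeneous near a point. For (U), we need and prove a version that is uniform over all scales and all coefficients.

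Section 2 defines the curvature and the algorithm, states the results and gives an example. Section 3 collects standard tools. Section 4 locates the critical levels and analyzes the predictor step. The main results are proved in Sect. 5, and Sect. 6 lists open questions.

We write $B(r)$ for the closed Euclidean ball of radius $r$ about the origin, $\|\cdot\|_F$ for the Frobenius norm, and $\|g\|_K:=\max_K|g|$. For a polynomial $R$ we put $\|R\|_G:=(\mathbb E\,R(y)^2)^{1/2}$, where $y$ is a standard Gaussian vector. Products and quotients of vectors are componentwise, and logarithms are natural. We assume $n\ge2$ and put $L:=\operatorname{lcm}(1,\dots,d)=2^{O(d)}$. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. Our bounds count these operations, not bit operations.

## 2 Relation between a curvature of the level sets and iteration-complexity

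### 2.1 Curvature of the level sets

Let $P$ be the feasible set. We make the following assumptions.

**A.1** In (S), $A$ has full row rank, $P$ is nonempty and bounded, and no variable is constant on $P$. Each $f_i$ is convex on the interval of values that $x_i$ takes on $P$.

**A.2** In (U), $f$ is convex on $\mathbb R^n$ and has bounded level sets.

Theorem 2.5 will not need the boundedness in A.2.

Let $\mathcal A$ be the affine hull of $P$, $W$ its direction space and $p$ its dimension. Thus $W=\operatorname{Ker}A$ in (S) and $W=\mathbb R^n$ in (U). Put $J:=\{1,\dots,n\}$ in (S) and $J:=\emptyset$ in (U). Fix an optimal solution $z$, let $f^*:=f(z)$, and define

$$K_\nu:=\{x\in P: f(x)\le f^*+\nu\},\qquad \nu>0 .$$

By convexity,

$$K_{a\nu}\subseteq z+a(K_\nu-z)\qquad\text{for } a\ge1. \tag{1}$$

A *field* is an affine map $\xi:\mathcal A\to W$. Its *size* at level $\nu$ is the least $\beta\ge0$ with $\xi(K_\nu)\subseteq\beta(K_\nu-K_\nu)$. For $\lambda\in[0,1]^J$, the *defect* of the pair $(\xi,\lambda)$ at level $\nu$ is

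$$\max\left\{\frac{\|\xi\cdot\nabla f-(f-f^*)\|_{K_\nu}}{\nu},\ \ \max_{j\in J}\frac{\|\xi_j-\lambda_jx_j\|_{K_\nu}}{\|x_j\|_{K_\nu}}\right\}. \tag{2}$$

The *curvature* $\kappa(\nu)$ is the infimum of the defect over all pairs.

The first term in (2) is the error in Euler's identity for quasi-homogeneous functions. The second measures how far the flow of $\xi$ is from preserving the constraints. The zero pair shows that $\kappa\le1$. Size and defect are invariant under positive diagonal scalings in (S), and under all affine changes of variables in (U).

For LP, this curvature controls the one studied in [16,21], which is $\kappa_{\rm LP}(\mu):=\|\mu\dot x(\mu)\dot s(\mu)\|^{1/2}$ for the central path $(x(\mu),s(\mu))$. The proof is in the Appendix.

**Proposition 2.1** *If $d=1$ in* (S), *then $\kappa_{\rm LP}(\nu/(2n))^2\le16n^3\kappa(\nu)$ for all $\nu>0$.*

Recall that $\bar\chi_A:=\sup_D\|A^T(ADA^T)^{-1}AD\|$ and $\bar\chi^*_A:=\inf_D\bar\chi_{AD}$, where $D$ ranges over the positive diagonal matrices.

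**Theorem 2.2** *Under* A.1 *and* A.2, *respectively,*

$$\int_0^\infty\frac{\kappa(\nu)}{\nu}\,d\nu=\begin{cases}O\big(n^2d^4\,(d\log(2d)+\log(\bar\chi_A^*+n))\big)&\text{for (S)},\\[2pt] 2^{O(d)}\,n^2\log n&\text{for (U)}.\end{cases}$$

This follows from a description of where the curvature can be large. Put $\bar\beta:=(2nd)^{16(n+d)}$.

**Theorem 2.3** *Under* A.1 *and* A.2, *respectively, there are a finite set $\mathcal T\subset\mathbb R$ and numbers $\gamma,H>0$ with*

- *$|\mathcal T|\le n^2d^2$, $\ \gamma=1/d^2$ and $H=O(d\log(2d)+\log(\bar\chi^*_A+n))$ for* (S),
- *$|\mathcal T|\le nL$, $\ \gamma=1/L$ and $H=O(dn\log(nd))$ for* (U),

*such that the following holds. If $T\ge0$ and $|\log\nu-t|\ge T$ for all $t\in\mathcal T$, then some pair $(\xi,\lambda)$ has size at most $\bar\beta$ and defect at most $e^{H-\gamma T}$ at level $\nu$.*

For $d=1$, combining this theorem with Proposition 2.1 and the inequality $\kappa_{\rm LP}\le\sqrt{n/2}$ recovers the integral bound of [16] for bounded feasible sets.

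### 2.2 A predictor-corrector algorithm

An *$r$-frame at level $\nu$* is an affine bijection $\Psi:\mathbb R^p\to\mathcal A$ such that

$$\Psi(B(1))\subseteq K_\nu\subseteq\Psi(B(r)).$$

Frames play the role that neighborhoods of the central path play in LP. Define

$$\rho:=12n^2,\qquad \Gamma:=(18\rho nd)^d,\qquad \hat\beta:=4n\rho\bar\beta,\qquad \delta_\tau:=\frac{2^{-8n\tau}}{24\,\Gamma}.$$

Given a $\rho$-frame at level $\nu$, put

$$F(y):=\frac{f(\Psi(y))-f^*}{\nu},\qquad G_j(y):=\frac{\Psi_j(y)}{\Psi_j(0)}\quad(j\in J).$$

For $\xi(y)=My+v$, $\lambda\in\mathbb R^J$ and $c\in\mathbb R$, let

$$R_0:=\xi\cdot\nabla F-F-c,\qquad R_j:=\xi\cdot\nabla G_j-\lambda_jG_j,\qquad \hat M:=\begin{pmatrix}M&v\\0&0\end{pmatrix}.$$

Consider the linear least squares problem

$$\min_{M,v,\lambda,c}\ \ \frac1{\delta_\tau^2}\sum_{j\in\{0\}\cup J}\|R_j\|_G^2+\frac{\|\lambda\|^2}{n}+\frac{\|\hat M\|_F^2}{\hat\beta^2}. \tag{3}$$

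It is strictly convex. Solving it does not require $f^*$, since a constant added to $F$ is absorbed by $c$. We say that the step length $\tau$ is *accepted* if the optimal value of (3) is at most $3$.

**Algorithm.** The input consists of levels $\nu_0>\nu_f>0$ and a $\rho$-frame $\Psi$ at level $\nu=\nu_0$. Let $\bar k\ge1$ be the least integer with $2^{2^{\bar k}}\ge\nu_0/\nu_f$. Repeat the following iteration until $\nu\le\nu_f$, and then output $\Psi(0)$.

1. *Predictor.* Solve (3) for $\tau=2,4,\dots,2^{\bar k}$. If no value is accepted, go to step 2. Otherwise take the largest accepted $\tau$, its solution $\hat M$, and the least power of two $Q\ge40\tau^2\hat\beta^2$. By repeated squaring, compute the affine map $\psi$ and the number $\theta$ given by
$$\binom{\psi(y)}1=\Big(I-\frac\tau Q\hat M\Big)^Q\binom y1,\qquad\theta=3\Big(1-\frac\tau Q\Big)^Q .$$
Replace $\Psi$ by $y\mapsto\Psi(\psi(y/4))$ and $\nu$ by $\theta\nu$.
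2. *Corrector.* Using Lemma 3.4, replace $\Psi$ by a $\rho$-frame at level $\nu/2$, and $\nu$ by $\nu/2$.

In (S), call $x^0\in P$ *well-centered* if $x\le nx^0$ for all $x\in P$. The average of $n$ feasible points maximizing $x_1,\dots,x_n$ is well-centered. It is found by solving $n$ linear programs with matrix $A$, at a cost polynomial in $n$ and $\log\bar\chi_A^*$ [6].

**Theorem 2.4** *Assume* A.1. *Let $0<\varepsilon\le1/16$ and $\ell:=\log\log(1/\varepsilon)$. Given a well-centered point, one can compute $x\in P$ with*

$$f(x)-f^*\le\varepsilon\,\big(\max\nolimits_Pf-f^*\big)$$

*in $O\big(n^3d^5(\log(\bar\chi^*_A+nd)+\ell)\big)$ iterations, each taking $\mathrm{poly}(n,d)\,\ell$ operations. The value of $\bar\chi_A^*$ need not be known.*

For integral $A$, $\log\bar\chi_A$ is at most linear in the bit length of $A$ [23]. Capacitated multicommodity flow problems with convex polynomial arc costs therefore take $\mathrm{poly}(n,d)\,\ell^2$ operations, whatever the demands, capacities and cost coefficients.

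**Theorem 2.5** *Let $f$ be any convex polynomial of degree at most $d$ on $\mathbb R^n$, and let $R,\varepsilon>0$. Let $V$ be the sum of the absolute values of the coefficients of $f(Rx)-f(0)$, and put $\ell:=\log\log(16+V/\varepsilon)$. One can compute $x\in\mathbb R^n$ with*

$$f(x)\le\min\nolimits_{B(R)}f+\varepsilon$$

*in $2^{O(d)}n^2(\log n+\ell)$ iterations and $n^{O(d)}\ell^2$ operations.*

Neither theorem assumes strict complementarity or a nonsingular Hessian. Both reach doubly exponential accuracy in polynomially many operations, which is enough to answer exact questions. The same principle was used for probabilistic polynomial systems in [8]. Recall that PosSLP is the problem of deciding whether a given arithmetic circuit computes a positive integer [2].

**Corollary 2.6** *Let the data be integers, with polynomials given by full coefficient lists. Consider either* (S) *under* A.1, *or a convex polynomial of fixed degree on $\mathbb R^n$ together with an integer $R$ such that $B(R)$ contains a minimizer. The sign of $f^*$ can be determined with a number of operations polynomial in the input length, and hence in polynomial time with a PosSLP oracle.*

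### 2.3 An illustrative example

Minimize $x_1^k$, where $k\ge2$, subject to $x_1+x_2=1$ and $x\ge0$. On the logarithmic barrier path, $x_1(\mu)\sim(\mu/k)^{1/k}$ and $s_1=\mu/x_1$. Hence $\mu\dot x_1\dot s_1\to(k-1)/k^2$ as $\mu\to0$. The LP definition of curvature thus gives a divergent integral, and a different notion is needed.

For $\nu\le1$, the pair $\xi=(x_1/k,-x_1/k)$, $\lambda=(1/k,0)$ has defect $\nu^{1/k}/k$. For $\nu\ge1$, the zero pair has defect $1/\nu$. So the integral in Theorem 2.2 is at most $2$.

For the univariate function $x^4+ax^2$ with $0<a<1$, the fields $x/4$ and $x/2$ give

$$\kappa(\nu)\le\min\{a/(2\sqrt\nu),\ \nu/a^2\}.$$

The curvature is concentrated near the single level $\nu=a^2$. The position of this level depends on the data, but the width of the curved part does not. By contrast, Newton's method started at $x=1$ needs order $\log(1/a)$ steps to reach it.

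## 3 Basic tools

### 3.1 Inequalities for polynomials

Markov's inequality states that $\|g'\|_{[-1,1]}\le d^2\|g\|_{[-1,1]}$ when $\deg g\le d$. Applying it repeatedly gives the following.

**Lemma 3.1** *Let $g$ be a polynomial of degree at most $d$.*

a) *If $g(h)=\sum_ka_kh^k$ and $|g|\le\nu$ on $[0,w]$ or on $[-w,0]$, then $|a_k|w^k\le(2d^2)^k\nu$.*

b) *If $|g|\le1$ on $[-1,1]^n$, then every coefficient of $g$ is at most $d^{2d}$ in absolute value.*

**Lemma 3.2** *If $R$ is a polynomial of degree at most $d$ in at most $n$ variables, then $\|R\|_{B(8\rho)}\le\Gamma\|R\|_G$ and $\|R\|_G\le\Gamma\|R\|_{B(1)}$.*

*Proof* The Hermite polynomial $He_k(t)=\mathbb E(t+i\zeta)^k$, with $\zeta$ standard Gaussian, is bounded in absolute value by $(|t|+\sqrt k)^k$. Hence each of the at most $(n+1)^d$ orthonormal Hermite products of degree at most $d$ is bounded by $(8\rho+\sqrt d)^d$ on $B(8\rho)$. Expanding $R$ in them and using Cauchy–Schwarz gives the first bound.

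Chebyshev's growth estimate on lines through the origin gives $|R(y)|\le(2+2\|y\|)^d\|R\|_{B(1)}$. Since $\mathbb E\|y\|^{2d}\le(n+2d)^d$, the second bound follows. ∎

### 3.2 Circuits and weighted projections

A *circuit* is a nonzero vector of $\operatorname{Ker}A$ with minimal support. Every $h\in\operatorname{Ker}A$ is a sum of at most $n$ circuits whose nonzero entries have the same signs as the corresponding entries of $h$ [19].

**Lemma 3.3** a) *If $g$ is a circuit and $g_i\ne0$, then $|g_j|\le\bar\chi_A|g_i|$ for all $j$.*

b) *Let $\Delta=\operatorname{Diag}(w)$ with $w>0$, and let $\Pi$ be the orthogonal projector onto $\operatorname{Ker}(A\Delta)$. Then $|\Pi_{ij}|\le\bar\chi_A\min\{w_i/w_j,\ w_j/w_i\}$ for $i\ne j$.*

*Proof* We have $\bar\chi_A=\max_{\mathcal B}\|A_{\mathcal B}^{-1}A\|$, the maximum being over the bases $\mathcal B$ of $A$ [16, Proposition 2.3]. Extend the support of $g$, with $i$ removed, to a basis $\mathcal B$. Then $-g_{\mathcal B}/g_i$ is column $i$ of $A_{\mathcal B}^{-1}A$, which gives a).

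For b), use the identity $I-\Pi=\Delta\,[A^T(A\Delta^2A^T)^{-1}A\Delta^2]\,\Delta^{-1}$ and the symmetry of $\Pi$. ∎

### 3.3 The corrector step

We use two results on the ellipsoid method [10, Sects. 4.2 and 4.6]. Let $K\subseteq B(r)\subset\mathbb R^q$ be a convex body that contains a ball of radius $1/4$ and is given by a weak separation oracle. In time polynomial in $q$ and $\log r$, one can compute:

- the minimum of a coordinate over $K$, to within $1/8$;
- a rational ellipsoid containing $K$ whose concentric copy, shrunk by the factor $(q+1)\sqrt q$, lies in $K$.

An exact real separating vector supplies the oracle in our model. We normalize it in the maximum norm and extract the required binary digits by comparisons.

**Lemma 3.4** *From a $64\rho$-frame at level $\nu$, one can compute a $\rho$-frame at level $\nu/2$ with $\mathrm{poly}(n)$ operations and evaluations of $f$ and $\nabla f$.*

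*Proof* Work in the coordinates of the given frame. The function $F-F(0)$ can be evaluated, and its minimum over $P$ is $-F(0)\in[-1,0]$.

The body $\{(y,t):y\in P,\ F(y)-F(0)\le t\le2\}$ contains $B(1)\times[1,2]$ and, by (1), has radius $O(\rho)$. A point outside it is separated by a violated linear constraint or by the gradient inequality at a point of $P$. We can therefore compute $a$ with $|a+F(0)|\le1/8$.

The body $K':=\{y\in P:F(y)-F(0)\le a+3/8\}$ has a separation oracle of the same kind, and $K_{\nu/4}\subseteq K'\subseteq K_{\nu/2}$. By (1) it contains a ball of radius $1/4$. Compute an ellipsoid for $K'$ as above, factor its matrix by symmetric Gaussian elimination, and approximate the square roots of the rational pivots within a factor $2$. This gives coordinates in which $B(1)\subseteq K'\subseteq B(4n^2)$. In these coordinates, (1) yields $B(1)\subseteq K_{\nu/2}\subseteq B(12n^2)$. ∎

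## 4 Technical results

### 4.1 Critical levels of a separable program

By scale invariance we may assume that $\chi:=\bar\chi_A\le2\bar\chi^*_A$. Write $\nabla f(z)=A^Ty^*+s^*$ with $s^*\ge0$ and $s^*z=0$, and put

$$D_i(h):=f_i(z_i+h)-f_i(z_i)-(A^Ty^*)_i\,h=\sum_{k=1}^da_{ik}h^k .$$

Then

$$f(x)-f^*=\sum_iD_i(x_i-z_i)\ \text{ on }\mathcal A,\qquad D_i(x_i-z_i)\ge s_i^*x_i\ge0\ \text{ on }P. \tag{4}$$

We call the following functions of $\nu$ *markers*:

- $m_{ik}:=(\nu/|a_{ik}|)^{1/k}$ whenever $a_{ik}\ne0$, with *exponent* $1/k$;
- $m_{i0}:=z_i$ whenever $z_i>0$, with exponent $0$.

Let $w_i:=\|x_i-z_i\|_{K_\nu}$, which is positive by A.1, and let $C:=2nd^2\chi$.

**Lemma 4.1** *For every $\nu>0$ and every $i$:*

a) *$w_i\le2d^2m_{ik}$ whenever $k\ge1$ and $a_{ik}\neq0$;*

b) *some marker $m$ satisfies $1/C\le w_i/m\le C$.*

*Proof* Take $x\in K_\nu$ with $|x_i-z_i|=w_i$. By (4), $0\le D_i\le\nu$ between $0$ and $x_i-z_i$. Hence a) follows from Lemma 3.1(a).

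Decompose $x-z$ into circuits as in Sect. 3.2. One of them, say $g$, has $|g_i|\ge w_i/n$. Each $g_j$ lies between $0$ and $x_j-z_j$. On that interval $D_j$ is convex and nonnegative, and $D_j(0)=0$, so $D_j(g_j)\le D_j(x_j-z_j)$. Thus $z+g\in K_\nu$.

Multiply $g$ by the largest factor that keeps $z+g$ in $K_\nu$. We still have $w_i/n\le|g_i|\le w_i$, and one of two cases occurs.

- There is $j$ with $g_j<0$ and $z_j+g_j=0$. Then $|g_j|=m_{j0}$.
- We have $\sum_jD_j(g_j)=\nu$. Then $|a_{jk}||g_j|^k\ge\nu/(nd)$ for some $j$ and $k$. Together with a), this gives $m_{jk}/(nd)\le|g_j|\le w_j\le2d^2m_{jk}$.

In both cases Lemma 3.3(a) shows that $|g_i|$ and $|g_j|$ are within a factor $\chi$ of each other, and b) follows. ∎

**Proposition 4.2** *Theorem 2.3 holds for* (S).

*Proof* Let $\mathcal T$ consist of the values of $\log\nu$ at which two markers with different exponents coincide. Then $|\mathcal T|\le n^2\binom{d+1}2\le n^2d^2$.

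Let $\nu$ and $T$ be as in the theorem, and put $\eta:=e^{-T/d^2}$. Different exponents differ by at least $1/d^2$. So for two markers with different exponents, the ratio of the smaller to the larger is at most $\eta$. We construct a pair with defect at most $2nd^2(2d^2)^dC^3\eta$. If $C^2\eta\ge1$, the zero pair suffices, so assume $C^2\eta<1$.

*The field.* For each $i$, choose a marker as in Lemma 4.1(b) and let $\omega_i$ be its exponent. Then

$$\min\{w_i/w_j,\ w_j/w_i\}\le C^2\eta\quad\text{if }\omega_i\ne\omega_j, \tag{5}$$

$$\min\{w_i/m,\ m/w_i\}\le C\eta\quad\text{if the marker }m\text{ has exponent different from }\omega_i. \tag{6}$$

Let $\Delta$ and $\Pi$ be as in Lemma 3.3(b), let $\Omega:=\operatorname{Diag}(\omega)$, and set

$$\xi(x):=\Delta\Pi\Omega\Delta^{-1}(x-z)\in W .$$

Fix $x\in K_\nu$, and put $h:=x-z$ and $u:=\Delta^{-1}h$. Then $\Pi u=u$ and $\|u\|_\infty\le1$, so

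$$\Delta^{-1}(\xi(x)-\Omega h)=(\Pi\Omega-\Omega\Pi)u .$$

The matrix on the right has entries $\Pi_{ij}(\omega_j-\omega_i)$. By (5) and Lemma 3.3(b),

$$|\xi_i(x)-\omega_ih_i|\le n\chi C^2\eta\,w_i\le C^3\eta\,w_i. \tag{7}$$

*The objective.* By (4),

$$\xi\cdot\nabla f-(f-f^*)=\sum_{i,k}a_{ik}h_i^{k-1}\big[k(\xi_i-\omega_ih_i)+(k\omega_i-1)h_i\big].$$

Lemma 4.1(a) gives $|a_{ik}|w_i^k\le(2d^2)^d\nu$. It also gives $m_{ik}/w_i\ge1/C>C\eta$. Hence, if $a_{ik}\neq0$ and $k\omega_i\ne1$, then (6) forces $w_i/m_{ik}\le C\eta$, so that $|a_{ik}|w_i^k\le C\eta\nu$. With (7), the sum is at most $nd^2\big((2d^2)^dC^3+C\big)\eta\nu$ in absolute value.

*The constraints.* Take $\lambda_i:=\omega_i$ if $z_i\le w_i$, and $\lambda_i:=0$ otherwise. By (7),

$$|\xi_i-\lambda_ix_i|\le C^3\eta\,w_i+\omega_i\min\{z_i,w_i\}.$$

The last term vanishes if $\omega_i=0$ or $z_i=0$. Otherwise (6), applied to the marker $z_i$, bounds it by $C\eta\max\{z_i,w_i\}$. Since $\|x_i\|_{K_\nu}\ge\max\{z_i,w_i\}$, the second term in (2) is at most $2C^3\eta$. This proves the bound on the defect.

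*The size.* Let $x^{(i)}$ maximize $x_i$ over $K_\nu$, and put $\bar x:=z/2+\sum_ix^{(i)}/(2n)$. Then $\bar x\in K_{\nu/2}$ and $\bar x_i\ge w_i/(2n)$. By Lemma 4.1(a), $|D_i'|\le d^2(4d^2)^d\nu/w_i$ on $[-2w_i,2w_i]$. Therefore $\bar x+g\in K_\nu$ for every $g\in W$ with

$$|g_i|\le \frac{w_i}{2nd^2(4d^2)^d}\qquad\text{for all } i .$$

On $K_\nu$ we have $|\xi_i|\le\sqrt n\,w_i$, because $\|\Pi\Omega\|\le1$. So the size of $\xi$ is at most $2n^{3/2}d^2(4d^2)^d\le\bar\beta$. ∎

### 4.2 Critical levels of a convex polynomial

In (U) there are no preferred coordinates. We obtain suitable ones from the volumes of the level sets.

Write $f(z+h)-f^*=\sum_{k=1}^dq_k(h)$, with $q_k$ homogeneous of degree $k$, and put

$$N_t(h):=\max_k\big(e^{-t}|q_k(h)|\big)^{1/k},\qquad t\in\mathbb R.$$

This function is even and positively homogeneous in $h$. By A.2 it is positive for $h\ne0$. For such $h$, the function $\log N_t(h)$ is convex and piecewise linear in $t$, with slopes in $\{-1,-1/2,\dots,-1/d\}$. Summing a geometric series and using Lemma 3.1(a), respectively, we get

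$$N_t(h)\le\tfrac12\ \Longrightarrow\ z\pm h\in K_{e^t},\qquad z+h\in K_{e^t}\ \Longrightarrow\ N_t(h)\le2d^2. \tag{8}$$

John's theorem, applied to the symmetric convex body $\{h:z\pm h\in K_{e^t}\}$, now gives a Euclidean norm $|\cdot|_t$ such that

$$|h|_t\le N_t(h)\le4d^2\sqrt n\,|h|_t . \tag{9}$$

Put $E:=n\log(4d^2\sqrt n)$, $\ s:=5EL$ and $U:=2d^2e^{7E}$.

**Lemma 4.3** *There is a set $\mathcal T$ of at most $nL$ real numbers with the following property. If $T>2s$ and $(t_0-T,t_0+T)$ contains no point of $\mathcal T$, then there are a basis $h_1,\dots,h_n$ and exponents $\omega_i\in\{1,1/2,\dots,1/d\}$ such that:*

a) *$N_{t_0+r}(h_i)=e^{-\omega_ir}$ for all $i$ and all $|r|\le T-s$;*

b) *every point of $K_{e^{t_0}}$ has the form $z+\sum_iu_ih_i$ with $\|u\|_\infty\le U$.*

*Proof* Call a basis *normalized* if its determinant is $\pm1$. Let $v(t)$ be the logarithm of the volume, measured in $|\cdot|_t$, of the parallelepiped spanned by a normalized basis. This number does not depend on the basis.

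For a normalized basis, put $G(t):=\sum_i\log N_t(h_i)$. This is a convex piecewise linear function whose slopes are multiples of $1/L$ in $[-n,0]$. By (9) and Hadamard's inequality, $G\ge v$ everywhere. Moreover, $G(t)\le v(t)+E$ if the basis is orthogonal for $|\cdot|_t$.

Any two inner products have a common orthogonal basis. So for any $t_1<t_2$ there is a normalized basis with

$$G\ge v\ \text{ on }\mathbb R,\qquad G(t_1)\le v(t_1)+E,\qquad G(t_2)\le v(t_2)+E. \tag{10}$$

Since $G$ is convex, $v$ exceeds each of its chords by at most $E$. In one variable the convex envelope is the infimum of the chords. Hence the convex envelope $\hat v$ of $v$ satisfies

$$v-E\le\hat v\le v. \tag{11}$$

Applying (10) and (11) to arbitrarily long intervals shows that the slopes of $\hat v$ lie in $[-n,0]$.

There are $nL$ odd multiples of $1/(2L)$ in $[-n,0]$. For each one that is a subgradient of $\hat v$ somewhere, put one point at which it is a subgradient into $\mathcal T$.

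Let $t_0$ and $T$ be as in the statement. No odd multiple of $1/(2L)$ lies strictly between two slopes of $\hat v$ on $(t_0-T,t_0+T)$, since its chosen point would then lie in this interval. So all these slopes are within $1/(2L)$ of a single multiple $\sigma$ of $1/L$. Subtract $\sigma t$ from $v$, from $\hat v$ and from every $G$. Relations (10) and (11) still hold, the slopes of $G$ are still multiples of $1/L$, and $\hat v$ is now $1/(2L)$-Lipschitz on $I:=[t_0-T,t_0+T]$.

Take $t_1,t_2\in I$ with $t_2-t_1>2s$, and take $G$ as in (10). Then

$$G(t_2)-G(t_2-s)\le\hat v(t_2)+2E-\hat v(t_2-s)\le2E+\frac s{2L}<\frac sL=5E .$$

By convexity, the slopes of $G$ to the left of $t_2-s$ are less than $1/L$. Being multiples of $1/L$, they are nonpositive. Symmetrically, $G(t_1)-G(t_1+s)<5E$, and the slopes to the right of $t_1+s$ are nonnegative.

Thus $G$ is constant, and equal to its minimum, on $[t_1+s,t_2-s]$. It follows that

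$$v(t_2)\le G(t_2)\le G(t_1)+5E\le v(t_1)+6E. \tag{12}$$

Now fix the basis belonging to $t_1=t_0-T$ and $t_2=t_0+T$. Using (12) for the pair $(t_0,t_0+T)$, we obtain

$$G(t_0)\le G(t_0+T)\le v(t_0+T)+E\le v(t_0)+7E. \tag{13}$$

The convex functions $\log N_t(h_i)$ have an affine sum for $|t-t_0|\le T-s$, so each of them is affine there. Rescaling each $h_i$ so that $N_{t_0}(h_i)=1$ gives a).

After this rescaling, $|h_i|_{t_0}\le1$, and by (13) the basis spans a $|\cdot|_{t_0}$-volume of at least $e^{-7E}$. If $h=\sum_iu_ih_i$, Cramer's rule and Hadamard's inequality give $|u_i|\le e^{7E}|h|_{t_0}$. With (8) and (9), this proves b). ∎

**Proposition 4.4** *Theorem 2.3 holds for* (U).

*Proof* Take $\mathcal T$ from Lemma 4.3 and let $t_0:=\log\nu$. We choose $H\ge10E$, so the zero field suffices when $T\le2s$. Otherwise, use the basis of Lemma 4.3 and write

$$f\Big(z+\sum_iu_ih_i\Big)-f^*=\nu\sum_{|\alpha|\le d}c_\alpha u^\alpha .$$

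Let $|r|\le T-s$. By (8) and Lemma 4.3(a), the set $K_{\nu e^r}$ contains the points $z\pm\frac12e^{\omega_ir}h_i$. By convexity it contains the box $|u_i|\le e^{\omega_ir}/(2n)$. Lemma 3.1(b) gives

$$|c_\alpha|\le(2nd^2)^d\,e^{r(1-\omega\cdot\alpha)} .$$

If $\omega\cdot\alpha\ne1$, then $|1-\omega\cdot\alpha|\ge1/L$. Choosing $r=\pm(T-s)$ then gives $|c_\alpha|\le(2nd^2)^de^{5E-T/L}$.

Define $\xi(z+\sum_iu_ih_i):=\sum_i\omega_iu_ih_i$. Then

$$\xi\cdot\nabla f-(f-f^*)=\nu\sum_\alpha(\omega\cdot\alpha-1)c_\alpha u^\alpha .$$

By Lemma 4.3(b), the defect is at most

$$(n+1)^d\,d\,(2nd^2U)^d\,e^{5E-T/L}=\exp\big(O(dn\log(nd))-T/L\big).$$

Finally, $\pm h_i/2\in K_\nu-K_\nu$ for every $i$, so the size of $\xi$ is at most $2nU\le\bar\beta$. ∎

### 4.3 The predictor step

Here we work in the coordinates of a $\rho$-frame at level $\nu$, and write $K(a)$ for $K_{a\nu}$ in these coordinates. By (1),

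$$K(a)\subseteq B((2a-1)\rho)\qquad\text{for } a\ge1. \tag{14}$$

Since $G_j(0)=1$ and $G_j\ge0$ on $B(1)$, we also have $\|\nabla G_j\|\le1$.

The first lemma shows that every accepted step is safe. The second shows that long steps are accepted when the defect is small.

**Lemma 4.5** *If $\tau\ge2$ is accepted, then $2e^{-\tau}\le\theta\le3e^{-\tau}$, and the predictor produces a $64\rho$-frame at level $\theta\nu$.*

*Proof* The bounds on $\theta$ follow from $e^{-\tau-\tau^2/Q}\le(1-\tau/Q)^Q\le e^{-\tau}$. Acceptance and Lemma 3.2 give

$$|\lambda_j|\le2n,\qquad\|\hat M\|\le2\hat\beta,\qquad\|R_j\|_{B(8\rho)}\le\delta':=2\Gamma\delta_\tau\quad(j\in\{0\}\cup J).$$

*The constant $c$.* At the minimizer $z$ we have $\nabla F(z)=\sum_{j\in J}\pi_j\nabla G_j$, with $\pi_j\ge0$ and $\pi_jG_j(z)=0$. By convexity,

$$\sum_j\pi_j=-\nabla F(z)\cdot z\le F(0)\le1 .$$

Since $c=\sum_j\pi_jR_j(z)-R_0(z)$, it follows that $|c|\le2\delta'$. Hence $|\xi\cdot\nabla F-F|\le3\delta'$ on $B(8\rho)$.

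*The exact flow.* Let $y'(t)=\xi(y(t))$, and differentiate $e^{-t}F(y(t))$ and $e^{-\lambda_jt}G_j(y(t))$. As long as $|t|\le\tau$ and the trajectory has stayed in $B(8\rho)$, we obtain

$$|e^{-t}F(y(t))-F(y(0))|\le\eta,\qquad|e^{-\lambda_jt}G_j(y(t))-G_j(y(0))|\le\eta, \tag{15}$$

where $\eta:=3\delta'\tau e^{2n\tau}$. Because $\tau\le e^{n\tau}$ and $e^5<2^8$, the definition of $\delta_\tau$ gives $\eta\le e^{-2n\tau}/4$. Let $\varphi$ be the affine map $y(0)\mapsto y(-\tau)$.

First let $y(0)\in B(1/2)$, so that $F(y(0))\le1$ and $G_j(y(0))\ge1/2$. For $-\tau\le t\le0$, (15) gives $G_j(y(t))>0$ and $F(y(t))\le2e^t$. By (14) the trajectory stays in $B(3\rho)$, so (15) remains valid up to $t=-\tau$. Thus $\varphi(B(1/2))\subseteq K(\theta)$. Moreover, $G_j(\varphi(0))\ge\frac34e^{-2n\tau}$.

Next let $\tilde y\in K(\theta)$, and start a trajectory at $y(0):=(\tilde y+\varphi(0))/2$. Then $F(y(0))\le\theta$ and $G_j(y(0))\ge\frac38e^{-2n\tau}>\eta$. For $0\le t\le\tau$, (15) gives $G_j(y(t))>0$ and $F(y(t))\le e^\tau(\theta+\eta)\le4$. By (14) the trajectory stays in $B(7\rho)$, so (15) remains valid up to $t=\tau$. Since $\varphi^{-1}$ is affine, $y(\tau)=\varphi^{-1}(\tilde y)/2$. We have shown that

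$$\varphi(B(1/2))\subseteq K(\theta)\subseteq\varphi(B(14\rho)). \tag{16}$$

*The computed map.* The series of the logarithm gives

$$(I-\tau\hat M/Q)^Q=e^{-\tau\hat M}e^Z,\qquad\|Z\|\le\tau^2\|\hat M\|^2/Q\le1/10,$$

where $Z$ is a power series in $\hat M$ without constant term. The matrices $e^{\pm Z}$ therefore represent affine maps that move a point $y$ by at most $(1+\|y\|)/8$. From (16) we get

$$\psi(B(1/4))\subseteq K(\theta)\subseteq\psi(B(16\rho)),$$

which is the claim. ∎

**Lemma 4.6** *If some pair has size at most $\bar\beta$ and defect at most $\delta_\tau/(4n\rho\Gamma)$ at level $\nu$, then $\tau$ is accepted.*

*Proof* Express the pair in the coordinates of the frame, take $c=0$, and let $\delta$ be the defect. Since $G_j\le2\rho$ on $K(1)$, all residuals are at most $2\rho\delta$ in absolute value on $B(1)$. By Lemma 3.2, the first term of (3) is at most $(n+1)(2\rho\Gamma\delta)^2/\delta_\tau^2\le1$.

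The second term is at most $1$ because $\lambda\in[0,1]^J$.

The bound on the size gives $\|\xi(y)\|\le2\rho\bar\beta$ on $B(1)$. So $\|v\|$ and $\|M\|$ are at most $2\rho\bar\beta$, and the third term is also at most $1$. ∎

## 5 Proof of the main results

Theorem 2.3 consists of Propositions 4.2 and 4.4.

*Proof of Theorem 2.2* Theorem 2.3 and the bound $\kappa\le1$ give

$$\kappa(e^t)\le\sum_{t'\in\mathcal T}\min\{1,\ e^{H-\gamma|t-t'|}\}.$$

The integral of the right-hand side over $\mathbb R$ is $2|\mathcal T|(H+1)/\gamma$. ∎

**Proposition 5.1** *Assume* A.1 *or* A.2, *and let $S:=\log(\nu_0/\nu_f)$. The algorithm outputs a point of $K_{\nu_f}$ after*

$$O\Big(\frac{|\mathcal T|+1}{\gamma}\,\big(H+d\log(nd)+n\log(S+2)\big)\Big)$$

*iterations. Each iteration takes $\mathrm{poly}(n,d)\log(S+2)$ operations for* (S), *and $n^{O(d)}\log(S+2)$ operations for* (U).

*Proof* By Lemmas 4.5 and 3.4, every iteration ends with a $\rho$-frame at the current level. The output therefore lies in $K_{\nu_f}$. Every iteration decreases $\log\nu$ by at least $\log2$. An iteration with step length $\tau$ decreases it by at least $\tau-\log(3/2)\ge\tau/2$.

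Add the point $\log\nu_f$ to $\mathcal T$. At the start of an iteration, let $T$ be the distance from $\log\nu$ to the enlarged set, so that $T\le S$. Put

$$H_1:=H+\log(96n\rho\Gamma^2),\qquad T_0:=2(H_1+12n)/\gamma .$$

By Theorem 2.3 and Lemma 4.6, $\tau$ is accepted whenever $\gamma T\ge H_1+6n\tau$.

Suppose $T\ge T_0$. Then this condition holds for the largest power of two $\tau\le\gamma T/(12n)$. That value satisfies $2\le\tau\le S\le2^{\bar k}$, so the predictor tries it. The iteration therefore decreases $\log\nu$ by at least $\gamma T/(48n)$.

Assign each iteration to a point of the enlarged set nearest to $\log\nu$. A given point receives $O(T_0)$ iterations with $T<T_0$. Among its other iterations, those with $2^k\le T<2^{k+1}$ start in two intervals of length $2^k$, and each advances by at least $\gamma2^k/(48n)$. There are thus $O(n/\gamma)$ of them for each of the $O(\log(S+2))$ possible values of $k$. Summing gives the iteration bound.

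An iteration solves $\bar k=O(\log(S+2))$ linear systems of order $O(n^2)$. It performs $O(\log Q)=O(\bar k+(n+d)\log(nd))$ squarings and calls Lemma 3.4 once. The numbers $\delta_\tau$ are also obtained by squaring.

It remains to form the Gaussian inner products in (3). For (U), we expand all polynomials in monomials, at a cost of $n^{O(d)}$. For (S), each inner product is a sum of $\mathrm{poly}(n)$ expectations of polynomials of degree at most $2d$. Each of these involves at most four linear forms: two coordinates of $y$ and the linear parts of two components of $\Psi$. For centered jointly Gaussian variables $\zeta_1,\dots,\zeta_4$, the identity

$$\mathbb E[\zeta_a\,g(\zeta)]=\sum_b\mathbb E[\zeta_a\zeta_b]\ \mathbb E[\partial_bg(\zeta)]$$

gives all the required moments recursively in $\mathrm{poly}(d)$ operations. ∎

*Proof of Theorem 2.4* By A.1, the well-centered point $x^0$ is positive. If $h\in W$ and $\|h/x^0\|\le1$, then $x^0+h\in P$. Conversely, $x^0+h\in P$ implies $\|h/x^0\|\le n^{3/2}$.

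Compute an orthogonal basis of $\{h/x^0:h\in W\}$ and scale its vectors to have $1$-norm equal to one. Their Euclidean norms then lie in $[n^{-1/2},1]$. This gives an affine map, with components $\Psi_i(y)=x_i^0+\zeta_i\cdot y$, such that

$$\Psi(B(1))\subseteq P\subseteq\Psi(B(n^2)).$$

Let $\Theta:=\max_Pf-f^*$, $\ a:=\nabla(f\circ\Psi)(0)$ and $b_{ik}:=f_i^{(k)}(x_i^0)/k!$. Set

$$\nu_0:=2\rho\|a\|_1+2\sum_i\sum_{k\ge2}|b_{ik}|\,(\rho\|\zeta_i\|_1)^k .$$

Taylor's formula gives $\Theta\le\nu_0$. If $\nu_0=0$, then $x^0$ is optimal. Otherwise $K_{\nu_0}=P$, and $\Psi$ is a $\rho$-frame at level $\nu_0$.

We also need an upper bound on $\nu_0$. Convexity gives $\|a\|\le\Theta$. On $B(1)$, the $n$ functions $\sum_{k\ge2}b_{ik}(\zeta_i\cdot y)^k$ are nonnegative and have sum at most $2\Theta$. Lemma 3.1(a) gives $|b_{ik}|\|\zeta_i\|^k\le2(2d^2)^k\Theta$. Hence $\nu_0\le(2nd)^{c_0d}\,\Theta$ for an absolute integer constant $c_0$.

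Run the algorithm with $\nu_f:=\varepsilon(2nd)^{-c_0d}\nu_0\le\varepsilon\Theta$. Then $\log(S+2)=O(\ell+\log(nd))$, and Proposition 5.1 gives the result. ∎

*Proof of Theorem 2.5* Let $d'$ be the least even integer greater than $d$, and put

$$\tilde f(x):=\frac{2\,(f(Rx)-f(0))}{\varepsilon}+\|x\|^{d'},\qquad r:=4+\frac{8V}\varepsilon,\qquad\nu_0:=2r^{d'} .$$

The first summand of $\tilde f$ is at most $\frac r4\max\{1,\|x\|\}^{d'-1}$ in absolute value. So $\tilde f$ satisfies A.2, and

$$-\tfrac14r^{d'}\le\min\tilde f\le0,\qquad\tilde f\le\tfrac54r^{d'}\ \text{ on }B(r),\qquad\tilde f>\nu_0\ \text{ outside }B(2r).$$

Thus $y\mapsto ry$ is a $\rho$-frame for $\tilde f$ at level $\nu_0$.

Run the algorithm on $\tilde f$, with degree bound $d'$ and $\nu_f:=1$. Its output $x$ satisfies $\tilde f(x)\le\tilde f(y)+1$ for all $y$. For $\|y\|\le1$ this implies $f(Rx)\le f(Ry)+\varepsilon$, so $Rx$ is the required point. Since $\log(S+2)=O(\ell+\log(2d))$, the bounds follow from Proposition 5.1. ∎

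*Proof of Corollary 2.6* We use the following bound from [13]. Let a compact connected subset of $\mathbb R^n$ be defined by $q$ polynomial equations and weak inequalities. Suppose that these polynomials and the objective have integer coefficients of absolute value at most $H_0$, and degrees at most an even number $D$. Then the minimum of the objective is either zero or has absolute value at least

$$\big(2^{4-n/2}\max\{H_0,2n+2q\}\,D^n\big)^{-n2^nD^n}.$$

Apply this to $P$ or to $B(R)$. We find that $f^*=0$ or $|f^*|\ge\sigma:=2^{-2^k}$, where $k$ is polynomial in the input length. The number $\sigma$ is computed with $k$ squarings.

The quantities $\log\bar\chi_A$, $\log(2+\Theta)$ and $\log(2+V)$ are polynomially bounded in the input length. A well-centered point is found in polynomial time by linear programming. Theorems 2.4 and 2.5 therefore give a feasible $x$ with $f(x)-f^*\le\sigma/3$ in polynomially many operations. Comparing $f(x)$ with $\pm\sigma/2$ determines the sign of $f^*$.

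The computation uses only rational constants. As in [2], we can store the numerator and denominator of each number as arithmetic circuits and resolve the comparisons with the PosSLP oracle. ∎

## 6 Concluding remarks

The picture of a few short curved parts separated by long straight ones is not special to LP. It holds for (S) and (U) once straightness is understood as self-similarity of the level sets under an affine flow. Three questions remain open.

First, our iteration count is linear in $\log\log(1/\varepsilon)$, but the operation count is quadratic. The extra factor comes from the search over step lengths and from the matrix power in the predictor. We do not know whether it can be removed.

Second, the factor $2^{O(d)}$ for (U) comes from the least common multiple $L$. The curvature integral may be bounded by a polynomial in $n$ and $d$.

Third, we have not treated a nonseparable objective together with inequality constraints. The predictor and corrector steps remain valid there, but we have no bound on the number of critical levels. Minimizing $\|Bx\|^2$ over a simplex already encodes linear feasibility for an arbitrary matrix $B$, so such a bound should involve a joint condition number of the objective and the constraints.

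## Appendix

*Proof of Proposition 2.1* We may take $f(x)=c^Tx$. Let $\mu:=\nu/(2n)$, and let $(x,y,s)$ be the central point with $xs=\mu\mathbf 1$. Every $x'\in K_\nu$ satisfies $s^Tx'=c^Tx'-b^Ty\le3n\mu$, and hence $x'\le3nx$. Also, $x\pm h\in K_\nu$ whenever $h\in W$ and $\|h/x\|\le1$.

Let $(\xi,\lambda)$ have defect $\delta$, and let $M$ be the linear part of $\xi$. Let $\Pi$ be the orthogonal projector onto $\{h/x:h\in W\}$. Evaluating (2) at $x$ gives $\|(I-\Pi)\lambda\|\le3n^{3/2}\delta$. Taking half the difference of the residuals at $x+h$ and $x-h$ gives

$$\|(Mh-\lambda h)/x\|_\infty\le3n\delta,\qquad|c^T(Mh-h)|\le2n\delta\mu .$$

For $g\in W$ we have $c^Tg=\mu\,\mathbf 1^T(g/x)$. It follows that $|(\mathbf 1-\lambda)^T(h/x)|\le5n^2\delta$, and so $\|\Pi(\mathbf 1-\lambda)\|\le5n^2\delta$.

The vectors $u:=\mu\dot x/x$ and $v:=\mu\dot s/s$ satisfy $u=\Pi\mathbf 1$ and $v=\mathbf 1-u$. Therefore $\|u-\lambda\|\le8n^2\delta$. If $u_iv_i<0$, then $u_i\notin[0,1]$, and $|u_iv_i|\le\sqrt n\,|u_i-\lambda_i|$. Since $u^Tv=0$,

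$$\kappa_{\rm LP}(\mu)^2=\|uv\|\le2\sum_{i:\,u_iv_i<0}|u_iv_i|\le2n\|u-\lambda\|\le16n^3\delta .$$

Taking the infimum over all pairs completes the proof. ∎
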